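# EDGEWORTH EXPANSIONS AND A TWO-SIDED HYBRID BOOTSTRAP FOR SEMIALGEBRAIC FUNCTIONS OF A MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bootstrap can fail for a nonsmooth function of a vector mean, as it does for tied eigenvalues, boundary parameters and singular hypotheses. Smaller resamples restore consistency, at a heavy cost in accuracy. We show that this cost can be recovered when the function is semialgebraic and the sampling distribution is fixed, has all moments finite and satisfies Cramér's condition. First, every such statistic has an Edgeworth expansion to all orders, in rational powers of $n$ and integer powers of $\log n$. Secondly, a linear combination of subsample bootstrap distributions, with weights depending on $n$ alone, estimates its distribution with error $O_p(n^{-1/2})$. A thresholded version reduces the error of any fixed asymptotic approximation by the factor $n^{-1/2}$, up to a remainder smaller than every power of $n$. These results are locally uniform off a finite set of points. For recentred or Studentized statistics, the bootstrap results require a known convergence rate no slower than root-$n$ and a scale estimate locally bounded away from zero. For the eigenvalues of a covariance matrix, tied or not, three resample sizes give root-$n$ accuracy on the whole line.

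**Key words and phrases:** Bootstrap, convergence rate, Edgeworth expansion, $m$ out of $n$ bootstrap, resolution of singularities, Richardson extrapolation, semialgebraic function, tied eigenvalues.

## 1. Introduction

The case for preferring the bootstrap to an asymptotic approximation rests on two facts about smooth functions of means. Such statistics have Edgeworth expansions (Bhattacharya and Ghosh (1978)), and the bootstrap estimates each coefficient root-$n$ consistently, so gaining a factor $n^{-1/2}$ (Hall (1992)). When the function is not smooth at the population mean, the bootstrap need not even be consistent. The usual remedy is the subsample bootstrap, which uses resamples of size $m=o(n)$.

Hall and Jing (1998) asked whether this remedy keeps the advantage of the bootstrap over asymptotic methods. For a heavy-tailed mean they found that it does not. They proposed mixing the two approximations, and suggested that such hybrids could be used wherever small resamples are needed, naming tied eigenvalues as an instance. This leaves two questions. Do nonregular statistics have the expansions on which a hybrid depends? If so, how much of the lost accuracy can be regained?

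We answer both for semialgebraic functions of a mean, assuming finite moments of all orders and Cramér's condition. These functions include everything built from polynomials by taking ratios, roots, maxima, thresholds, eigenvalues and constrained optima. We show that an expansion always exists, whatever the singularity, although it may involve any positive rational power of $n^{-1}$, and logarithms. We then show that the full factor $n^{-1/2}$ can be regained, away from finitely many points and under mild conditions on centring and scale. The procedure is the same for every statistic. It does not locate the singularity or need to know its type.

The idea comes from Hall and Jing's analysis of the error. The subsample bootstrap suffers from Edgeworth terms, which decay with $m$, and from a centring error, which grows with $m$. Their hybrid cancels the leading term of the first kind and balances the rest. In our setting the centring error also has an expansion in powers of $m$, whose coefficients are random but are the same for every $m$. Extrapolation can therefore remove both kinds of term. Our results concern failure through lack of smoothness, and do not cover infinite variance.

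First-order theory for nonsmooth functions of means has been given by Dümbgen (1993), Shao (1994), Andrews (2000), Drton (2009) and Fang and Santos (2019). Expansions are known in particular cases, such as multiple Wishart roots (Fujikoshi (1977)) and smooth functions with vanishing gradient (Cheung, Lee and Young (2005)). Extrapolation of resampling distributions is due to Bickel and Yahav (1988). It was developed, with the expansion assumed or taken from smooth theory, by Bertail (1997), Bickel, Götze and van Zwet (1997), Bertail and Politis (2001) and Bickel and Sakov (2002). Bickel and Sakov (2008) balance the decaying and growing errors to choose $m$. Another approach, which must be designed for each problem, is to estimate the singular structure first, as in the tie-respecting bootstrap of Hall, Lee, Park and Paul (2009). The expansion of integrals by resolution of singularities and Mellin transforms is classical (Atiyah (1970), Arnold, Gusein-Zade and Varchenko (1988)), and Watanabe (2009) has applied it to singular likelihoods. To our knowledge, the general Edgeworth theorem and the removal of the growing terms are new.

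The main results are in Section 2, examples in Section 3 and proofs in Section 4.

## 2. Main Results

### 2.1. Introduction and summary

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is; it need not be continuous. We use the basic properties of this class as given by Bochnak, Coste and Roy (1998).

Let $\mathcal X=\{Z_1,\dots,Z_n\}$ be a random sample of a $d$-vector $Z$ with mean $\mu$, and let $\bar Z_n$ be the sample mean. We wish to estimate the distribution function $G_n$ of

$$T_n=n^{\beta}\{g(\bar Z_n,n)-\theta\}/\sigma(\bar Z_n,n). \tag{2.1}$$

Here $g$ and $\sigma>0$ are semialgebraic on $\mathbb R^d\times[1,\infty)$, $\beta\ge\frac12$ is a known rational number, and $\theta$ is a constant. We assume that

$$E|Z|^j<\infty\ \text{ for all } j,\qquad \limsup_{|t|\to\infty}|E\exp(it^{\rm T}Z)|<1. \tag{2.2}$$

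Let $\bar Z_m^*$ be the mean of $m$ values drawn with replacement from $\mathcal X$. Write $\widehat G_m$ for the distribution function, given $\mathcal X$, of

$$T_m^*=m^\beta\{g(\bar Z_m^*,m)-\hat\theta_n\}/\sigma(\bar Z_m^*,m),$$

where $\hat\theta_n$ is a function of $\mathcal X$. For results about $\widehat G_m$ we also assume that, for some neighbourhood $U$ of $\mu$,

$$1/\sigma \text{ is bounded on } U\times[1,\infty),\qquad \delta_n\equiv\hat\theta_n-\theta=O_p(n^{-\beta}). \tag{2.3}$$

For confidence intervals one takes $\hat\theta_n=g(\bar Z_n,n)$. A test statistic that is an arbitrary semialgebraic function of $(\bar Z_n,n)$ can be written as (2.1) with $\sigma=1$ and $\hat\theta_n=\theta=0$. Then (2.3) holds automatically.

Put $\Delta_n=\bar Z_n-\mu$ and $r_{ak}(m)=m^{-a}(\log m)^k$. Subsection 2.2 describes our estimators. Subsections 2.3 and 2.4 expand $G_n$ and $\widehat G_m$ in the functions $r_{ak}$, and subsection 2.5 gives the accuracy of the estimators.

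### 2.2. Practical implications

Suppose for the moment that $\beta=\frac12$. Fix a point $x$ outside the finite exceptional set of Theorem 2.2. Let $G(x)=\lim G_n(x)$, and suppose that $G_n(x)-G(x)\sim A(x)r(n)$, where $A(x)\ne0$, $r=r_{\gamma k}$ and $\gamma>0$. Theorem 2.2 and Taylor expansion show that, if $m\to\infty$ and $m/n\to0$,

$$\widehat G_m(x)-G_n(x)=r(m)A(x)+(m/n)^{1/2}V_n(x)+o_p\{r(m)+(m/n)^{1/2}\}. \tag{2.4}$$

Here $V_n(x)$ is a fixed linear function of $n^{1/2}(\Delta_n,\delta_n)$.

When $V_n(x)$ has a nondegenerate limit, no choice of $m$ makes this error of smaller order than $n^{-\gamma/(2\gamma+1)}$. That is worse than the error of $G$, so Hall and Jing's unfavourable conclusion carries over. Their hybrid is $(1-c)G+c\widehat G_m$ with $c=r(n)/r(m)$. It retains the random term, at a size which exceeds $n^{-1/2}r(n)$ by the factor $m^{1/2}/r(m)$.

However, $V_n(x)$ does not depend on $m$. If $r(m)=m^{-1/2}$, both leading terms in (2.4) cancel from

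$$5\widehat G_{4m}-2\widehat G_m-2\widehat G_{16m}. \tag{2.5}$$

We study this simple rule in Section 3.

In general the exponents are unknown, and we allow for all of them. For an integer $\nu\ge1$, let $\mathcal V_\nu$ be the span of the functions $r_{ak}$ for which $a$ is a multiple of $1/\nu!$, $|a|\le\nu$ and $0\le k\le\nu$. Write $D_\nu$ for its dimension. The sequences $i\mapsto r_{ak}(2^i)$ form a basis for the solutions of a linear recurrence of order $D_\nu$. Hence arbitrary values at $1,2,\dots,2^{D_\nu-1}$ are interpolated by exactly one element of $\mathcal V_\nu$. Let $\Lambda_\nu$ bound the absolute values of its coefficients when those values lie in $[-1,1]$.

Let $\nu=\nu(n)\to\infty$ so slowly that, for large $n$,

$$\Lambda_\nu+2^{D_\nu}\le\log n. \tag{2.6}$$

Put $m_i=2^i\lceil n^{1/2}\rceil$ for $0\le i<D_\nu$. Since $\mathcal V_\nu$ is invariant under rescaling of $m$, there are unique functions $\widehat A_{ak}$ such that

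$$\widehat G_{m_i}(x)=\sum_{a,k}\widehat A_{ak}(x)\,r_{ak}(m_i),\qquad 0\le i<D_\nu .$$

We discard the terms that are unbounded in $m$, and evaluate the rest at $m=n$:

$$\overline G_n=\widehat A_{00}+\sum_{a>0}\sum_k\widehat A_{ak}\,r_{ak}(n). \tag{2.7}$$

Thus $\overline G_n=\sum_i w_{ni}\widehat G_{m_i}$, where the weights depend on neither the statistic nor the data.

Now suppose that an asymptotic approximation $H$ is available, such as a normal or chi-squared law. It may be any fixed continuous distribution function, and need not be the correct limit. Let $\mathcal K$ be the compact set of values $x$ of interest, and $\|\cdot\|$ the supremum norm on $\mathcal K$. Write $[A]=A$ if $\|A\|>n^{-1/4}$ and $[A]=0$ otherwise. The *two-sided hybrid* is

$$\widetilde G_n=H+[\widehat A_{00}-H]+\sum_{a>0}\sum_k[\widehat A_{ak}]\,r_{ak}(n). \tag{2.8}$$

Theorem 2.3 shows that its error is $O_p(n^{-1/2})$ if $H$ is the wrong limit, $O_p(n^{-1})$ if $H$ is in error by $O(n^{-1/2})$, $O_p(n^{-3/2})$ if $H$ is in error by $O(n^{-1})$, and so on. These are the familiar rates of the ordinary bootstrap in smooth problems.

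### 2.3. Expansion of the unconditional distribution

**Theorem 2.1.** *Let $T_n$ be given by (2.1), and assume (2.2). There exist an integer $q\ge1$ and a finite set $\Xi\subset\mathbb R$, depending on the distribution of $Z$ only through $\mu$, and functions $A_{ak}$, such that for every $x$ and every integer $N\ge1$,*

$$G_n(x)=\sum_{0\le a\le N}\ \sum_{k=0}^d A_{ak}(x)\,n^{-a}(\log n)^k+O(n^{-N}). \tag{2.9}$$

*Here $a$ runs over the multiples of $1/q$, and $A_{0k}=0$ for $k\ge1$. The expansion is uniform on compact subsets of $\mathbb R\setminus\Xi$. Off $\Xi$, each $A_{ak}$ is an infinitely differentiable function of $x$ and of the cumulants of $Z$ of orders from $2$ to $2a+2$.*

**Remark 2.1. Fractional powers and logarithms**

Both can occur. Let $Z$ be standard normal, with $\beta=\frac12$, $\sigma=1$ and $\theta=0$, and let $W_1,W_2,\dots$ be independent with the standard normal distribution $\Phi$. If $g=z_1+|z_2|^c$, where $c>1$ is rational, then

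$$G_n(x)=E\,\Phi(x-n^{-(c-1)/2}|W_2|^c).$$

So every positive rational number arises as the exponent of the first correction. If $g=z_1+|z_2|I(|z_3z_4|\le|z_2|^3)$, the first correction is of size $n^{-1/2}\log n$, because $P(|W_3W_4|\le t)\sim(2/\pi)t\log(1/t)$ as $t\downarrow0$.

**Remark 2.2. The exceptional set**

The set $\Xi$ cannot be omitted. For scalar standard normal $Z$ and $T_n=n^{1/2}|\bar Z_n|+n^{-1/2}$, we have $G_n(x)=\max\{2\Phi(x-n^{-1/2})-1,0\}$. Here (2.9) is not uniform near $x=0$.

### 2.4. Expansion of the conditional distribution

The bootstrap distribution has the same expansion, with coefficients that depend smoothly on the sample cumulants and on the centring error

$$\zeta_m=(m^{1/2}\Delta_n,\ m^\beta\delta_n).$$

**Theorem 2.2.** *Assume (2.2) and (2.3). The integer $q$ and finite set $\Xi$ in Theorem 2.1 may be chosen so that $\frac12$ and $\beta$ are multiples of $1/q$, and so that for every compact $\mathcal K\subset\mathbb R\setminus\Xi$ and integer $N\ge1$ the following exist:*

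*(i) a finite vector $\kappa$ of cumulants of $Z$, with sample version $\hat\kappa$;*

*(ii) functions $B_{ak}$, infinitely differentiable near $\mathcal K\times\{0\}\times\{\kappa\}$, with $B_{ak}(x,0,\kappa)=A_{ak}(x)$ and with $B_{0k}=0$ for $k\ge1$;*

*(iii) constants $c,C>0$, and events $\mathcal E_n$ of probability $1-O(n^{-\lambda})$ for every $\lambda>0$, on which*

$$\Big\|\widehat G_m-\sum_{0\le a\le N}\sum_{k=0}^d B_{ak}(\cdot,\zeta_m,\hat\kappa)\,r_{ak}(m)\Big\|\le Cm^{-N} \tag{2.10}$$

*for all $2\le m\le n$ such that $|\zeta_m|\le c$.*

### 2.5. Accuracy of the hybrid

**Theorem 2.3.** *Assume (2.2), (2.3) and (2.6), and let $\mathcal K$ be a compact set disjoint from the set $\Xi$ of Theorem 2.2. Then $\|\widehat A_{ak}-A_{ak}\|=O_p(n^{-1/2})$ for each term of (2.9), and for every $\lambda>0$,*

$$\|\overline G_n-G_n\|=O_p(n^{-1/2}), \tag{2.11}$$

$$\|\widetilde G_n-G_n\|=O_p\big(n^{-1/2}\|H-G_n\|+n^{-\lambda}\big). \tag{2.12}$$

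The next result converts (2.12) into a bound on coverage or level error.

**Corollary 2.1.** *Suppose in addition that $\mathcal K=[x_1,x_2]$, that $A_{00}(x_1)<p<A_{00}(x_2)$, and that $|\delta_n|\le C(|\Delta_n|+n^{-1/2})^{2\beta}$ whenever $\bar Z_n\in U$. Put $\hat x_p=\inf\{x\in\mathcal K:\widetilde G_n(x)\ge p\}$, with $\inf\emptyset=x_2$. Then for every $\lambda>0$,*

$$P(T_n\le\hat x_p)=p+O\{(n^{-1}\log n)^{1/2}\|H-G_n\|+n^{-\lambda}\}.$$

**Remark 2.3. The factor $n^{-1/2}$ is best possible**

Let $F$ be the law of $Z$, and put $dF_t=(1+tv)\,dF$, where $v$ is bounded, $Ev(Z)=0$ and $E\{Zv(Z)\}=0$. Keep $\theta$ fixed and let $x\notin\Xi$. Suppose that under $F_t$, for small $t$, the leading term of $G_n(x)-H(x)$ is $r(n)A(x;t)$, and that $\partial A/\partial t\ne0$ at $t=0$.

Since $F_t\ge\frac12F$ for small $t$, Lemma 4.1 below, and hence (2.9), hold uniformly in such $t$. The values of $G_n(x)$ at $t=0$ and $t=n^{-1/2}$ therefore differ by an amount of exact order $n^{-1/2}r(n)$. The two laws of $\mathcal X$ are contiguous, so no estimator has error $o_p\{n^{-1/2}r(n)\}$ under both.

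**Remark 2.4. Limitations**

The results hold for each fixed distribution. They are not uniform as $\mu$ approaches a singular point, a well-known difficulty in these problems (Leeb and Pötscher (2006), Andrews and Guggenberger (2010)). We also take $\widehat G_m$ to be computed exactly.

The growing space $\mathcal V_\nu$ serves to show that one rule works for all statistics, and we make no claim for it in moderate samples. For a given problem and a given $\lambda$, the proof needs only a fixed space containing the terms in (4.5).

## 3. Examples

In some of the best-known cases of bootstrap failure, rule (2.5) is enough and there is no exceptional set.

**Theorem 3.1.** *Assume (2.2). Let $g=g(z)$ be semialgebraic, and take $\beta=\frac12$, $\sigma=1$, $\theta=g(\mu)$ and $\hat\theta_n=g(\bar Z_n)$. Suppose that*

*(a) for some vector $z_0$, $g(z+tz_0)=g(z)+t$ for all $z$ and $t$;*

*(b) near $\mu$ we have $g=\theta+g_0\circ\Psi_1$, where $g_0$ is continuous and positively homogeneous of degree one, and $\Psi_1$ is smooth, vanishes at $\mu$ and has surjective derivative there.*

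*If $m/n^{1/2}$ is bounded away from zero and infinity, then*

$$\sup_{x\in\mathbb R}\big|5\widehat G_{4m}(x)-2\widehat G_m(x)-2\widehat G_{16m}(x)-G_n(x)\big|=O_p(n^{-1/2}).$$

*Eigenvalues.* Let the vector $X$ have a density and finite moments of all orders, and let $Z$ list $X$ and the distinct entries of $XX^{\rm T}$. Then (2.2) holds. Let $g$ be the $j$th largest eigenvalue of the sample covariance matrix $S$. Adding a multiple of the identity to $S$ gives (a).

To check (b), let the columns of $O$ be an orthonormal basis for the population eigenspace belonging to $\theta$. Let $\Pi(S)$ be the spectral projection for the eigenvalues of $S$ near $\theta$, which is smooth in $S$. Put

$$O(S)=\Pi(S)O\{O^{\rm T}\Pi(S)O\}^{-1/2},\qquad \Psi_1=O(S)^{\rm T}(S-\theta I)O(S).$$

At the population covariance matrix, $\Psi_1$ has the surjective derivative $dS\mapsto O^{\rm T}dS\,O$. Moreover $g-\theta$ is an ordered eigenvalue of $\Psi_1$. So (2.5) is root-$n$ accurate for every pattern of ties.

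*The largest of several means.* For $g(z)=\max_jz_j$, take $z_0=(1,\dots,1)^{\rm T}$ and let $\Psi_1$ list those $z_j-\theta$ for which $\mu_j=\theta$.

In both examples $V_n(x)$ in (2.4) equals $G'(x)T_n$ plus a linear function of $n^{1/2}\Delta_n$. When there is a tie $g_0$ is nonlinear, so $V_n(x)$ has a nondegenerate limit wherever $G'(x)>0$. If the $n^{-1/2}$ term of $G_n(x)$ does not vanish, a single resample size then gives at best the rate $n^{-1/4}$.

*Singular hypotheses.* Consider the hypothesis that a $p\times p$ covariance matrix lies in a semialgebraic cone $\mathcal C$ of positive definite matrices, as in factor analysis. The Gaussian likelihood ratio statistic is $n\log R$, where

$$R=\inf_{\Sigma\in\mathcal C}\ \{p^{-1}{\rm tr}(\Sigma^{-1}S)\}^p/\det(\Sigma^{-1}S).$$

Put $R=1$ if $S$ is not positive definite. Then $R$ is semialgebraic, and Section 2 applies to the equivalent statistic $n(R-1)$ at every point of $\mathcal C$. The data need satisfy only (2.2).

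## 4. Proofs

Throughout, $c$ and $C$ denote positive constants whose values may change.

**Proof of Theorems 2.1 and 2.2.** There are four steps.

**Step (a). Expansion for the mean.**

Let $e_j(w;\kappa)$ be the coefficient of $m^{-j/2}$ in the formal Edgeworth density of $m^{1/2}$ times a centred mean. It is a polynomial times a normal density, and is smooth in the cumulants of orders $2,\dots,j+2$ when the covariance matrix is nonsingular. Let $\mathcal B_L$ be the class of Borel sets whose boundary lies in the zero set of a nonzero polynomial of degree at most $L$.

The following is a variant of standard results (Bhattacharya and Rao (1976)). We prove it because we need it for empirical distributions.

**Lemma 4.1.** *Let $N\ge1$ and $J=2(d+1)N$. Let $Q$ be a law on $\mathbb R^d$, with cumulants $\kappa_Q$ and characteristic function $\phi_Q$, such that*

$$\int|z|^{J+3}dQ\le C_0,\qquad |\phi_Q(t)|\le1-c_0\min(|t|^2,1)\ \text{ for }|t|\le m^{N+2}. \tag{4.1}$$

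*Let $W$ be $m^{1/2}$ times the centred mean of $m$ independent draws from $Q$, and put $e=\sum_{j\le J}m^{-j/2}e_j(\cdot\,;\kappa_Q)$. Then*

$$\sup_{B\in\mathcal B_L}\Big|P(W\in B)-\int_Be\Big|\le Cm^{-N},$$

*where $C$ depends only on $d,N,L,c_0$ and $C_0$.*

*Proof.* By (4.1) the covariance matrix is at least $2c_0I$. For $|t|\le m^{1/6}$, Taylor expansion of $\log\phi_Q$ shows that the Fourier transforms of the law of $W$ and of $e$ differ by at most

$$Cm^{-(J+1)/2}(1+|t|)^C\exp(-c_0|t|^2).$$

For $m^{1/6}<|t|\le m^{N+2}$, both transforms are $O\{\exp(-cm^{1/3})\}$.

Put $W'=W+m^{-N-1}W_0$, where $W_0$ is an independent standard normal vector. Let $e'$ be the corresponding convolution of $e$. The normal factor makes the range $|t|>m^{N+2}$ negligible. By Fourier inversion, the density of $W'$ is uniformly within $Cm^{-(J+1)/2}$ of $e'$.

Both densities have absolute mass $O(m^{-N})$ outside the ball of radius $m^N$, by Markov's inequality. Also $\int|e'-e|=O(m^{-N})$. By the choice of $J$, the density of $W'$ is therefore within $Cm^{-N}$ of $e$ in $L^1$. Finally,

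$$|P(W\in B)-P(W'\in B)|\le P(|W_0|>m)+P\{{\rm dist}(W',\partial B)\le m^{-N}\}.$$

Within any unit ball, the points at distance at most $\rho\le1$ from the zero set of a nonzero polynomial of degree at most $L$ have volume at most $C(d,L)\rho$ (Wongkew (1993)). Summing this bound against the Gaussian decay of $e$ shows that the last probability is $O(m^{-N})$. ∎

By (2.2), the law of $Z$ satisfies (4.1) for all $m$. The empirical law satisfies it too, with fixed constants and for all $m\le n$, on an event $\mathcal E_n$ of probability $1-O(n^{-\lambda})$ for every $\lambda$. To see this, note that by Markov's inequality with high moments, any finite set of sample moments is within $n^{-2/5}$ of its expectation with such probability. This gives the moment bound and, by Taylor expansion, the second bound for $|t|\le c$. For $c\le|t|\le n^{N+2}$, apply Hoeffding's inequality on a grid with polynomially many points. Then use the fact that the empirical characteristic function has Lipschitz constant at most $n^{-1}\sum|Z_i|$. We may also require that $|\hat\kappa-\kappa|\le n^{-1/3}$ on $\mathcal E_n$.

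**Step (b). Monomial integrals.**

**Lemma 4.2.** *Let $b_1,\dots,b_{d+1}$ be nonnegative integers, not all zero, and put $y^b=\prod y_i^{b_i}$. Let $\chi(y,\vartheta)$ be smooth and vanish for $y$ outside a fixed compact subset of $\mathbb R^{d+1}$. The image under $y\mapsto y^b$ of the measure $\chi(y,\vartheta)\,dy$ on $(0,\infty)^{d+1}$ has a density $v(\epsilon,\vartheta)$ which is jointly continuous for $\epsilon>0$. As $\epsilon\downarrow0$, it has an expansion to all orders in the functions*

$$\epsilon^{(l/b_i)-1}(\log\epsilon)^k,\qquad l\ge1,\quad b_i>0,\quad 0\le k\le d.$$

*The coefficients are smooth in $\vartheta$, and the remainders are locally uniform in $\vartheta$.*

*Proof.* For ${\rm Re}\,z\ge0$ put $\mathcal M(z)=\int_{(0,\infty)^{d+1}}(y^b)^z\chi\,dy$. Integrating by parts $R\ge2$ times in each variable with $b_i>0$ gives

$$\mathcal M(z)=\pm\prod_{i:b_i>0}\prod_{l=1}^R(b_iz+l)^{-1}\int\Big(\prod_{i:b_i>0}y_i^{b_iz+R}\Big)\Big(\prod_{i:b_i>0}\partial_i^R\Big)\chi\,dy .$$

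This continues $\mathcal M$ meromorphically to ${\rm Re}\,z>-R/\max b_i$. Its poles are among the points $-l/b_i$ and have order at most $d+1$. It is $O(|z|^{-2})$ at infinity in closed vertical strips, locally uniformly in $\vartheta$.

Fourier inversion in the variable $\log\epsilon$ now yields

$$v(\epsilon,\vartheta)=\frac1{2\pi i}\int_{{\rm Re}\,z=0}\mathcal M(z)\epsilon^{-z-1}dz .$$

Moving the contour to the left and collecting residues proves the lemma, since $R$ is arbitrary. ∎

**Step (c). Integrals over semialgebraic sets.**

Call $\psi(w,\vartheta)$ *admissible* if it is smooth and if it and all its derivatives decay faster than every power of $|w|$, locally uniformly in $\vartheta$.

**Lemma 4.3.** *Let $\tau$ and $s$ be semialgebraic functions on $\mathbb R^d\times(0,1)$, with $s$ bounded. There exist an integer $q$ and a finite set $\Xi$ with the following property. For every admissible $\psi$ and every $x_0\notin\Xi$, the integral*

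$$\mathcal I(\epsilon;x,\eta,\vartheta)=\int I\{\tau(w,\epsilon)-\eta s(w,\epsilon)\le x\}\,\psi(w,\vartheta)\,dw$$

*has an expansion to all orders, as $\epsilon\downarrow0$, in the functions $1$ and $\epsilon^{j/q}(\log\epsilon)^k$, where $j\ge1$ and $0\le k\le d$. For $(x,\eta)$ in a neighbourhood of $(x_0,0)$, the coefficients are smooth in $(x,\eta,\vartheta)$ and the remainders are locally uniform.*

We use Hironaka's (1964) theorem in the following form; see Kollár (2007, Chapter 3). Let $V$ be an irreducible variety over $\mathbb R$, and $Y$ a proper closed subvariety containing its singular locus. Then there exist a smooth variety $M$ and a projective morphism $\pi:M\to V$, which is an isomorphism over $V\setminus Y$, such that $\mathcal D=\pi^{-1}(Y)$ is a divisor with simple normal crossings.

In particular, $\pi$ is proper on real points. Near each real point of $M$ there are analytic coordinates in which $\mathcal D$ is a union of coordinate hyperplanes. A regular function whose divisor is supported on $\mathcal D$ is locally a monomial in the corresponding coordinates, times a nonvanishing function.

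*Proof of Lemma 4.3.*

*(i) Compactification.* Substitute $w=u(1-|u|^2)^{-1/2}$, where $|u|<1$. Then $\psi\,dw=\tilde\psi(u,\vartheta)\,du$. Because $\psi$ is admissible, $\tilde\psi$ is smooth on all of $\mathbb R^d$ when extended by zero. Put $t=\tau(1+\tau^2)^{-1/2}$. Let $\Gamma$ be the graph of $(t,s)$ over $\Omega=\{|u|<1\}\times(0,1)$. It is a bounded semialgebraic set of dimension $d+1$, on which $u,\epsilon,t$ and $s$ are coordinate functions.

*(ii) Resolution.* Membership of $\Gamma$ is determined by the signs of finitely many polynomials, among which we include $\epsilon$. Consider the irreducible components of the Zariski closure of $\Gamma$. Discard those of dimension less than $d+1$, and those on whose smooth part the form $du_1\wedge\dots\wedge du_d\wedge d\epsilon$ vanishes identically. Their projections to $\Omega$ are null sets.

For each remaining component $V$, choose a proper subvariety $Y$ containing:

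- the singular locus of $V$, and its intersections with the other components;
- the zeros of the above form;
- the zeros of those defining polynomials that do not vanish identically on $V$.

The sets $\Gamma\cap(V\setminus Y)$ project diffeomorphically onto disjoint open sets which cover $\Omega$ up to a null set.

Apply Hironaka's theorem to each pair $(V,Y)$, and let $M$ now denote the disjoint union of the resulting real manifolds. The functions $u,\epsilon,t,s$ are analytic on $M$, and so is $\tau$ wherever $|t|<1$. In a coordinate cube, $\mathcal D$ cuts out finitely many orthants. On each of them the defining polynomials have constant sign, as does the Jacobian of $(u,\epsilon)$. Hence each orthant maps either into $\Gamma$ or into its complement. On each orthant the absolute Jacobian agrees with a function that is smooth on the whole cube.

*(iii) Choice of $q$ and $\Xi$.* Let $q$ be a common multiple of the positive orders of vanishing of $\epsilon$ along the components of $\mathcal D$. Each intersection of components of $\mathcal D$ is smooth. The restriction of $t$ to it has finitely many critical values, by the semialgebraic Sard theorem (Bochnak, Coste and Roy (1998, Chapter 9)); isolated points count as critical. Let $\Xi$ consist of the values of $\tau$ that correspond to these critical values in $(-1,1)$. Neither $q$ nor $\Xi$ depends on $\psi$.

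*(iv) Local form.* Fix $x_0\notin\Xi$, and consider a point of the compact set $M_0=\pi^{-1}(\overline\Gamma\cap\{\epsilon=0\})$. After absorbing a nonvanishing factor into one coordinate, we have $\epsilon=\pm y^b$ nearby, with $b\ne0$. There are two cases.

If $\tau\ne x_0$ at the point, including the case $t=\pm1$, take a small enough cube. Since $s$ is bounded, the indicator in $\mathcal I$ is constant on the part of the cube lying over $\Gamma$, for all $(x,\eta)$ near $(x_0,0)$.

If $\tau=x_0$ at the point, then $d\tau$ is independent of the differentials of the coordinates defining $\mathcal D$ there, because $x_0\notin\Xi$. We may therefore take $y_{d+1}=\tau-x_0$, with $\mathcal D$ and $y^b$ involving only $y_1,\dots,y_d$. For $(x,\eta)$ near $(x_0,0)$, replace $y_{d+1}$ by

$$y'_{d+1}=\tau-\eta s-x .$$

This change of coordinates is smooth in $(x,\eta)$. It leaves $y^b$ and the orthants unaltered, and turns the indicator into $I(y'_{d+1}\le0)$.

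Cover $M_0$ by finitely many such cubes, with smooth cut-off functions that sum to one near $M_0$. By compactness, they sum to one over $\overline\Gamma\cap\{\epsilon<\epsilon_0\}$ for some $\epsilon_0>0$. After reflecting coordinates, the measure $\mathcal I\,d\epsilon$ on $(0,\epsilon_0)$ is thus a finite sum of image measures of the type in Lemma 4.2, with parameter $(x,\eta,\vartheta)$. Let $v$ be the sum of their densities. For each value of the parameter, $\mathcal I=v$ for almost every $\epsilon<\epsilon_0$.

*(v) Removal of the null set.* The functions $\tau$ and $s$ are continuous off a semialgebraic set of dimension at most $d$. The sections of that set at fixed $\epsilon$ are null for all but finitely many $\epsilon$. Reduce $\epsilon_0$ to exclude these values.

Fix $\epsilon<\epsilon_0$, $\eta$ and $\vartheta$. For all but countably many $x$, the set $\{w:\tau-\eta s=x\}$ is null. For such $x$, dominated convergence shows that $\mathcal I$ is continuous in its first argument at $\epsilon$, and so $\mathcal I=v$ there. Since $\mathcal I$ is right-continuous in $x$ and $v$ is continuous, equality holds for all $x$ near $x_0$.

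Lemma 4.2 now gives the expansion. Its unbounded terms must have zero coefficients, because $\mathcal I$ is bounded. ∎

**Step (d). Completion.**

Write $z=\mu+\epsilon^{1/2}w$ and put

$$\tau(w,\epsilon)=\epsilon^{-\beta}\,\frac{g(z,1/\epsilon)-\theta}{\sigma(z,1/\epsilon)},\qquad s(w,\epsilon)=\min\{1/\sigma(z,1/\epsilon),\,C_1\}.$$

Here $C_1$ is the bound on $1/\sigma$ in (2.3); for Theorem 2.1 alone any $C_1$ will do. Both functions are semialgebraic. Take $q$ and $\Xi$ from Lemma 4.3, and enlarge $q$ so that $\frac12$ and $\beta$ are multiples of $1/q$.

The sets $\{w:\tau(w+h,\epsilon)-\eta s(w+h,\epsilon)\le x\}$ are sections of a single semialgebraic set. The boundary of a section lies in the zero set of the product of those defining polynomials that do not vanish identically in $w$. All the sections therefore belong to one class $\mathcal B_L$. Define

$$\mathcal J_m(x,h,\eta,\kappa)=\sum_{j\le J}m^{-j/2}\int I\{\tau(w,1/m)-\eta s(w,1/m)\le x\}\,e_j(w-h;\kappa)\,dw .$$

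Since $T_n=\tau(n^{1/2}\Delta_n,1/n)$, Lemma 4.1 gives

$$G_n(x)=\mathcal J_n(x,0,0,\kappa)+O(n^{-N}). \tag{4.2}$$

Next let $(h,\eta)=\zeta_m$ and $W^*=m^{1/2}(\bar Z^*_m-\bar Z_n)$. Whenever $\bar Z_m^*\in U$,

$$T_m^*=\tau(W^*+h,1/m)-\eta\, s(W^*+h,1/m).$$

On $\mathcal E_n$, and for $|\zeta_m|\le c$, Lemma 4.1 applied to the complement of a ball gives $P(\bar Z_m^*\notin U\mid\mathcal X)\le Cm^{-N}$. A second application gives

$$|\widehat G_m(x)-\mathcal J_m(x,\zeta_m,\hat\kappa)|\le Cm^{-N}. \tag{4.3}$$

Each $e_j(w-h;\kappa)$ is admissible with $\vartheta=(h,\kappa)$. Apply Lemma 4.3 to each integral in $\mathcal J_m$, and collect terms to define $B_{ak}$. Finitely many neighbourhoods cover $\mathcal K$, and the coefficients agree on overlaps because asymptotic expansions are unique. Bounded values of $m$ are absorbed into $C$. Now (4.2) gives (2.9) off $\Xi$, and (4.3) gives (2.10). Only terms with $j\le2a$ contribute to $A_{ak}$, which proves the statement about cumulants.

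Finally let $x\in\Xi$. The statistic $I(T_n>x)$ is semialgebraic, and its distribution function equals $G_n(x)$ throughout $(0,1)$. Apply what has been proved at a point of $(0,1)$ outside its exceptional set. This gives (2.9) at $x$, after a further enlargement of $q$. ∎

**Proof of Theorem 2.3.** We first show that the interpolation is stable. Suppose that $\sum c_{ak}r_{ak}\in\mathcal V_\nu$ is bounded by $1$ at the points $m_i$. Its coefficients in the basis $r_{al}(m/m_0)$ are then at most $\Lambda_\nu$ in absolute value. Hence

$$|c_{ak}|\le \bar c_{ak}\equiv\Lambda_\nu m_0^a\sum_{l=k}^\nu\binom lk(\log m_0)^{l-k}.$$

Now $m_0\le n$, and (2.6) implies $\nu\le D_\nu\le\log_2\log n$. So for large $n$,

$$\sum_{a\ge0}\sum_k\bar c_{ak}\,r_{ak}(n)\le\Lambda_\nu D_\nu(2\log n)^\nu\le n. \tag{4.4}$$

Let $\lambda\ge1$ be an integer, and apply Theorem 2.2 with $N=2\lambda+4$. Put

$$\omega_n=|\Delta_n|+|\delta_n|^{1/(2\beta)}+|\hat\kappa-\kappa|=O_p(n^{-1/2}).$$

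We work on $\mathcal E_n\cap\{\omega_n\le n^{-1/3}\}$, with $n$ large. There $|\delta_n|\le\omega_n$, because $\beta\ge\frac12$. Since $n^{1/2}\le m_i\le2n^{1/2}\log n$, we also have $|\zeta_{m_i}|\le2m_i^{1/2}\omega_n\le n^{-1/13}$.

Expand each $B_{ak}(x,\zeta_{m_i},\hat\kappa)$ in its second argument about zero, to order $7N$. The remainder is $O(n^{-N/2})$. A monomial of degree $l_1$ in $m^{1/2}\Delta_n$ and degree $l_2$ in $m^\beta\delta_n$ equals $m^{l_1/2+\beta l_2}$ times a quantity not depending on $m$. Collecting powers of $m$ in (2.10), we obtain

$$\widehat G_{m_i}=\sum_{-7N\beta\le a\le N}\ \sum_{k=0}^dC_{ak}\,r_{ak}(m_i)+R_i,\qquad\max_i\|R_i\|\le Cn^{-\lambda-2}. \tag{4.5}$$

Here $a$ runs over multiples of $1/q$, and the random functions $C_{ak}$ do not depend on $i$. For $0\le a\le N$, the function $C_{ak}$ equals $B_{ak}(\cdot,0,\hat\kappa)$ plus finitely many terms, each having $\delta_n$ or a component of $\Delta_n$ as a factor. Therefore

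$$\|C_{ak}-A_{ak}\|\le C\omega_n,\qquad 0\le a\le N. \tag{4.6}$$

Define $C_{ak}$ and $A_{ak}$ to be zero at indices that do not occur in their respective expansions.

For large $n$ the double sum in (4.5) belongs to $\mathcal V_\nu$, so interpolation reproduces it exactly. The differences $\widehat A_{ak}-C_{ak}$ are thus the coefficients of the interpolant of the $R_i$. By (4.4),

$$\sum_{a\ge0}\sum_k\|\widehat A_{ak}-C_{ak}\|\,r_{ak}(n)\le Cn^{-\lambda-1}. \tag{4.7}$$

In particular,

$$\|\widehat A_{ak}-A_{ak}\|\le C(\omega_n+n^{-1})\quad\text{uniformly in } 0\le a\le\lambda \text{ and } k. \tag{4.8}$$

This proves the assertion about the coefficients. Combining (2.9), (4.6) and (4.7) gives $\|\overline G_n-G_n\|\le C(\omega_n+n^{-\lambda})$, and hence (2.11).

For (2.12), subtract $H$ from $A_{00}$, $C_{00}$ and $\widehat A_{00}$, keeping the same notation. The bound in (4.8) is $o(n^{-1/4})$. So for large $n$, a term with $a\le\lambda$ is retained in (2.8) if and only if $\|A_{ak}\|>0$.

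There are finitely many such terms. Each satisfies $r_{ak}(n)\le C\|G_n-H\|$, since the largest of them determines the order of $\|G_n-H\|$. By (4.6) and (4.7), the terms with $a>\lambda$ contribute $O(n^{-\lambda})$ in total, whichever of them are retained. Applying (4.6) and (4.7) once more to the retained terms with $a\le\lambda$, we conclude that

$$\|\widetilde G_n-G_n\|\le C\big(\omega_n\|G_n-H\|+n^{-\lambda}\big). \tag{4.9}$$

This proves (2.12). ∎

**Proof of Corollary 2.1.** By truncation at $n^{1/4}$ and Bernstein's inequality, any fixed set of sample moments is within $C(n^{-1}\log n)^{1/2}$ of its expectation with probability $1-O(n^{-\lambda})$, provided $C$ is large. By the assumption on $\delta_n$, a bound of the same form holds for $\omega_n$. So by (4.9), with that probability,

$$\|\widetilde G_n-G_n\|\le\rho_n\equiv C\{(n^{-1}\log n)^{1/2}\|G_n-H\|+n^{-\lambda}\}.$$

By (2.9) we may suppose that $G_n$ is within $\rho_n$ of a continuous function on $\mathcal K$. For large $n$ there are therefore nonrandom points $x_n^\pm\in\mathcal K$ with $|G_n(x_n^\pm)-(p\pm3\rho_n)|\le\rho_n$. On the event just described, $x_n^-\le\hat x_p\le x_n^+$. Hence $|P(T_n\le\hat x_p)-p|\le4\rho_n+O(n^{-\lambda})$. ∎

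**Proof of Theorem 3.1.** Condition (b) gives $\delta_n=O_p(n^{-1/2})$. Put $\rho=m^{-1/2}$ and $h=m^{1/2}(\Delta_n-\delta_nz_0)$. By (a), $T_m^*=\tau(W^*+h,\rho^2)$. Lemma 4.1 with $N=1$ shows that, uniformly in $x$,

$$\widehat G_m(x)=\int I\{\tau(w,\rho^2)\le x\}\sum_{j\le J}\rho^je_j(w-h;\hat\kappa)\,dw+O_p(\rho^2).$$

Extend $\Psi_1$ to a local diffeomorphism $\Psi=(\Psi_1,\Psi_2)$ with $\Psi(\mu)=0$. Substitute $v=(v_1,v_2)=\rho^{-1}\Psi(\mu+\rho w)$ on the region $|v|\le\rho^{-1/2}$. The rest of the integral is exponentially small. By (b), the indicator becomes $I\{g_0(v_1)\le x\}$, which does not involve $\rho$.

Moreover,

$$w=\int_0^1D\Psi^{-1}(t\rho v)\,v\,dt,\qquad |w|\ge c|v|,\qquad dw=|\det D\Psi^{-1}(\rho v)|\,dv .$$

The transformed density is therefore smooth in $(\rho,h,\hat\kappa)$ near $(0,0,\kappa)$, with first and second derivatives bounded by $C\exp(-c|v|^2)$. Taylor expansion under the integral sign gives bounded nonrandom functions $G$, $A$ and $B$ such that, uniformly in $x$,

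$$\widehat G_m(x)=G(x)+m^{-1/2}A(x)+m^{1/2}B(x)^{\rm T}(\Delta_n-\delta_nz_0)+O_p(m^{-1}+mn^{-1}+n^{-1/2}).$$

The same argument for the true distribution, with $h=0$, gives $G_n=G+O(n^{-1/2})$ uniformly. For the stated $m$, the remainder above is $O_p(n^{-1/2})$. The weights in (2.5) sum to one, and cancel both $m^{-1/2}$ and $m^{1/2}$. ∎

## References

Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* **68**, 399-405.

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. *Econometric Theory* **26**, 426-468.

Arnold, V. I., Gusein-Zade, S. M. and Varchenko, A. N. (1988). *Singularities of Differentiable Maps*, Vol. II. Birkhäuser, Boston.

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* **23**, 145-150.

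Bertail, P. (1997). Second-order properties of an extrapolated bootstrap without replacement under weak assumptions. *Bernoulli* **3**, 149-179.

Bertail, P. and Politis, D. N. (2001). Extrapolation of subsampling distribution estimators: the i.i.d. and strong mixing cases. *Canad. J. Statist.* **29**, 667-680.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6**, 434-451.

Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7**, 1-31.

Bickel, P. J. and Sakov, A. (2002). Extrapolation and the bootstrap. *Sankhyā Ser. A* **64**, 640-652.

Bickel, P. J. and Sakov, A. (2008). On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema. *Statist. Sinica* **18**, 967-985.

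Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.* **83**, 387-393.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

Cheung, K. Y., Lee, S. M. S. and Young, G. A. (2005). Iterating the $m$ out of $n$ bootstrap in nonregular smooth function models. *Statist. Sinica* **15**, 945-967.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**, 979-1012.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95**, 125-140.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econom. Stud.* **86**, 377-412.

Fujikoshi, Y. (1977). An asymptotic expansion for the distributions of the latent roots of the Wishart matrix with multiple population roots. *Ann. Inst. Statist. Math.* **29**, 379-387.

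Hall, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer, New York.

Hall, P. and Jing, B.-Y. (1998). Comparison of bootstrap and asymptotic approximations to the distribution of a heavy-tailed mean. *Statist. Sinica* **8**, 887-906.

Hall, P., Lee, Y. K., Park, B. U. and Paul, D. (2009). Tie-respecting bootstrap methods for estimating distributions of sets and functions of eigenvalues. *Bernoulli* **15**, 380-401.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Ann. of Math.* **79**, 109-326.

Kollár, J. (2007). *Lectures on Resolution of Singularities.* Princeton University Press, Princeton.

Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Ann. Statist.* **34**, 2554-2591.

Shao, J. (1994). Bootstrap sample size in nonregular cases. *Proc. Amer. Math. Soc.* **122**, 1251-1262.

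Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, Cambridge.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159**, 177-184.
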